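\documentclass[10pt,twocolumn]{autart}

\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\begin{frontmatter}

\title{Offline-Sampling Stochastic MPC for Mean-Square Stabilizable Systems: Exponential Stability and Asymptotically Sharp Sample Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Stochastic Model Predictive Control with offline sampling for linear systems with bounded, independent and identically distributed parametric uncertainty. The scheme of Lorenzen, Dabbene, Tempo and Allg\"ower keeps the state in a robust control invariant polytope. It is known to be stable if the shifted optimal solution is rarely infeasible. We show that it can otherwise fail to converge, and we remove this hypothesis by changing the right-hand side of the first-step constraint. If the polytope has the origin in its interior and the unconstrained system is mean-square stabilizable, the new closed loop converges exponentially in mean square from every interior point. Stabilizability is necessary, and the boundary cannot be included in general. No terminal set is needed, so the number of samples does not depend on the horizon. We also bound the number of samples for which the sampled constraints imply a linear chance constraint with $r$ rows, $d\ge2$ variables and risk $\eps$. At fixed confidence above $1/2$, its worst case over all distributions is asymptotic to $\lfloor d/2\rfloor\eps^{-1}\ln(r/\eps)$ as $\eps\to0$.
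\end{abstract}

\end{frontmatter}

\section{Introduction}
Stochastic Model Predictive Control (SMPC) uses a probabilistic model of the uncertainty to trade a small risk of constraint violation for performance~\cite{KC16}. For parametric uncertainty, Lorenzen et al.~\cite{LDTA} proposed to replace the chance constraints by samples drawn once, at design time. A robust constraint on the first step, an idea that goes back to~\cite{Korda11}, keeps the resulting quadratic program (QP) feasible. Their guarantee has two limitations: (i) stability is proved only if the probability $\eps_f$ that the shifted optimal solution becomes infeasible is small enough to satisfy a matrix inequality, and (ii) the number of samples is large and grows with the horizon.

A hypothesis of the first kind also appears in~\cite{Lor17} for additive disturbances. It is avoided in tube-based schemes~\cite{FC19,KC16}, where the shifted solution is made robustly feasible, and in~\cite{BB12}, where a quadratic stochastic Lyapunov function is imposed. In these designs the stabilizing ingredients also limit the admissible initial states.

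Regarding the second limitation, consider one inequality in $d$ variables with risk $\eps$. The bound of~\cite{LDTA}, derived from~\cite{ATC09}, has the leading term $5d\,\eps^{-1}\ln(1/\eps)$. An extension to joint constraints is given in~\cite[Lemma~1]{Mam22}. The $\eps$-net estimate of~\cite{KPW92} lowers the coefficient from $5d$ to $d$; see~\cite{Bar20} for its use with half-spaces. Lower bounds of the same order, with an unspecified constant, are proved in~\cite{KL26,ZH18}. Probabilistic scaling~\cite{Mam22} needs fewer samples, but it certifies a scaled copy of a preselected set instead of the sampled polytope.

Our main result removes the first limitation. We keep the cost, the sampled constraints and the invariant polytope of~\cite{LDTA}, and let the right-hand side of the first-step constraint depend on the state. Provided that the origin is an interior point of the polytope, mean-square stabilizability then gives mean-square exponential stability on the whole interior (Theorem~\ref{thm:stab}). Neither a bound on $\eps_f$ nor an invariant terminal set is required. Without mean-square stabilizability, no controller that keeps the state bounded achieves convergence on a neighborhood of the origin (Proposition~\ref{prop:nec}).

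As a consequence, only one-step constraints have to be sampled. For these we give an explicit sample size that covers joint chance constraints. It has the optimal leading coefficient $\lfloor d/2\rfloor$, and for odd $d$ we locate the coefficient of the next term between $d-1$ and $d$ (Propositions~\ref{prop:upper} and~\ref{prop:lower}).

Several ingredients are borrowed. Splitting the state into a part held in an invariant set and a part steered by a linear gain is the principle of interpolation-based control~\cite{Bac03,Ngu13}. Penalizing the first part resembles the artificial reference of~\cite{Lim08}, and the optimal value of our splitting problem is a Moreau envelope. The difficulty here is that the polytope need not be contractive and the gain need not leave any bounded neighborhood of the origin invariant. The sample bound combines a ghost sample, as in Vapnik--Chervonenkis theory, with the counting method of Clarkson and Shor~\cite{CS89} and the Upper Bound Theorem~\cite{McM70}. Related counts were used for $\eps$-nets in~\cite{Chan12} and for arrangements of polyhedra in~\cite{Aro25}.

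Section~\ref{sec:setup} states the problem and recalls the scheme of~\cite{LDTA}. Section~\ref{sec:main} begins with an example in which that scheme does not converge, and then presents the sample bounds, the new design and its closed-loop properties. Section~\ref{sec:concl} lists open questions. Two technical proofs are placed in the appendices.

\paragraph*{Notation}
We write $\N_i^j=\{i,\dots,j\}$, and $[H]_i$ for row $i$ of $H$. An inequality between a vector and a scalar applies to each entry. Probability and expectation are $\PP$ and $\PE$, and $\|\cdot\|$ is the Euclidean norm. The subscript $l|k$ marks an $l$-step prediction made at time $k$.

\section{Problem Setup and Preliminary Results}\label{sec:setup}
Consider the system
\begin{equation}
  x_{k+1}=A(q_k)x_k+B(q_k)u_k
  \label{eq:sys}
\end{equation}
with $x_k\in\R^n$ and $u_k\in\R^m$. The state is measured, and the parameter $q_k$ is not.

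\begin{assum}[Uncertainty]\label{ass:unc}
The $q_k$ are independent and identically distributed (iid). The pair $(A(q_k),B(q_k))$ lies in the convex hull of known pairs $(A^i,B^i)$, $i\in\N_1^{N_c}$.
\end{assum}

In closed loop we require, for all $k\ge0$,
\begin{subequations}\label{eq:constr}
\begin{align}
  \PP\{H_jx_{k+1}\le1\mid x_k\}&\ge1-\eps_j,\quad j\in\N_1^p,\label{eq:cc}\\
  H_uu_k&\le1,\label{eq:hard}
\end{align}
\end{subequations}
where $\eps_j\in(0,1)$ and $H_j$ has $r_j$ rows. The individual chance constraints of~\cite{LDTA} correspond to $r_j=1$. Performance is measured by $J_\infty=\sum_k\PE\{x_k^\top Qx_k+u_k^\top Ru_k\}$ with $Q,R\succ0$.

\begin{assum}[Stabilizability]\label{ass:ms}
There are $K$, $P\succ0$ and $\rho\in[0,1)$ such that $A_{cl}(q)=A(q)+B(q)K$ satisfies
\begin{equation*}
  \PE\{A_{cl}(q_k)^\top PA_{cl}(q_k)\}\preceq\rho P.
\end{equation*}
\end{assum}

This is mean-square stabilizability of the unconstrained system. It follows from the terminal cost inequality assumed in~\cite{LDTA}, where $K$ must in addition render a terminal set robustly invariant. We put $A^i_{cl}=A^i+B^iK$.

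\subsection{Offline Sampling-based SMPC Algorithm}
Predicted inputs have the form $u_{l|k}=Kx_{l|k}+v_l$, with decision variable $\mathbf v=(v_0,\dots,v_{T-1})$. Let $J_T(x,\mathbf v)$ be the expectation of the first $T$ stage costs plus $x_{T|k}^\top Px_{T|k}$, starting from $x$. It is a quadratic form, and it is strictly convex in $\mathbf v$ because $R\succ0$.

Samples $q^{(l)}$ are drawn offline, independently of the closed-loop sequence $(q_k)$. They define a polyhedron
\begin{equation*}
  \D=\{(x,\mathbf v)\mid\tilde Hx+H\mathbf v\le1\}
\end{equation*}
whose rows include
\begin{equation}
  \begin{aligned}
    H_u(Kx+v_0)&\le1,\\
    H_j\bigl(A_{cl}(q^{(l)})x+B(q^{(l)})v_0\bigr)&\le1
  \end{aligned}
  \label{eq:rows}
\end{equation}
for $j\in\N_1^p$ and $l\in\N_1^{N_j}$. In~\cite{LDTA}, $\D$ also contains sampled state and input constraints for the later prediction steps, and a sampled terminal constraint. Our results hold with or without these further rows.

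\begin{assum}[Invariant Set]\label{ass:inv}
A bounded polytope $\C=\{x\mid H_\infty x\le1\}$ is available such that each $x\in\C$ admits $\mathbf v$ with $(x,\mathbf v)\in\D$ and
\begin{equation}
  H_\infty(A^i_{cl}x+B^iv_0)\le1,\quad i\in\N_1^{N_c}.
  \label{eq:oldfirst}
\end{equation}
\end{assum}

\begin{rem}
The set $\C$ is the robust control invariant polytope computed in~\cite{LDTA}. Writing its right-hand side as $1$ requires the origin to be an interior point. Suppose that the vertex systems, without constraints, have a common control invariant polytope with the origin in its interior. Then, for any samples, a small multiple of it satisfies Assumption~\ref{ass:inv}, since $\D$ is a neighborhood of the origin.
\end{rem}

The controller of~\cite{LDTA} applies $u_k=Kx_k+v_0^*$, where $\mathbf v^*$ solves, at $x=x_k$,
\begin{equation}
  \min_{\mathbf v}J_T(x,\mathbf v)\quad\text{s.t. }(x,\mathbf v)\in\D\text{ and }\eqref{eq:oldfirst}.
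  \label{eq:oldqp}
\end{equation}
For a single-row constraint in $d$ variables and confidence $1-\delta$, it uses
\begin{equation}
  \tilde N(d,\eps,\delta)=\frac5\eps\Bigl(\ln\frac4\delta+d\ln\frac{40}\eps\Bigr)
  \label{eq:oldN}
\end{equation}
samples, where $d$ ranges up to $n+Tm$.

\section{Stabilizing SMPC with Offline Sampling}\label{sec:main}
We first show that the hypothesis on $\eps_f$ cannot be dropped unless the controller is changed.

\begin{exmp}\label{ex:fail}
Let $n=1$ and $u=(u',u'')$, and let
\begin{equation*}
  x_{k+1}=\begin{cases}
    2x_k+u_k'+u_k''&\text{with probability }1-\pi,\\
    10u_k''&\text{with probability }\pi.
  \end{cases}
\end{equation*}
The two modes are the vertices in Assumption~\ref{ass:unc}. Impose chance constraints on $\pm x\le1$, and hard constraints $\pm u'\le0.9$ and $\pm u''\le2$. Take $T=2$, $Q=1$, $R=\operatorname{diag}(100,1)$, $K=(-2,0)^\top$, $P=401$ and the terminal set $[-\frac14,\frac14]$. Since $A_{cl}=0$, the terminal assumption of~\cite{LDTA} holds.

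For fixed sample sizes, the probability that no sample contains the second mode tends to one as $\pi\to0$. Suppose that none does. Then $\C=[-1,1]$ satisfies Assumption~\ref{ass:inv}: the input $-(0.9x,0.1x)$ followed by $(0,-2x)$ is feasible. This set is maximal, because the right end $x$ of a symmetric invariant interval obeys $2x\le1+0.9+x/10$.

Evaluate the cost at $\pi=0$. The constraints on the second step are inactive. Eliminating that step leaves the cost $100u'^2+u''^2+wx_+^2$, up to a constant, where $x_+=2x+u'+u''$ and
\begin{equation*}
  w=1+4\bigl(1+\tfrac1{100}+\tfrac1{401}\bigr)^{-1}\in(4,5).
\end{equation*}
The remaining constraints are $\pm x_+\le1$, $\pm u'\le0.9$ and, by~\eqref{eq:oldfirst}, $\pm u''\le0.1$. For $x\in[0.2,1]$ the optimality conditions give
\begin{equation*}
  u''=-0.1,\quad x_+=\min\Bigl\{1,\frac{100(2x-0.1)}{100+w}\Bigr\}>0.28.
\end{equation*}
In the second mode the successor is $-1$. Negative states behave symmetrically.

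The feasible set is compact and does not depend on $\pi$, so the minimizer converges uniformly in $x$ as $\pi\to0$. Hence, for small $\pi>0$, the closed loop of~\eqref{eq:oldqp} never enters $(-0.2,0.2)$ from outside.

At $x=\pm1$ the constraints force $u=\mp(0.9,0.1)$. From these two states no controller that respects them can converge.
\end{exmp}

In the example, the optimizer plans to use a large $u''$ one step later, and~\eqref{eq:oldfirst} forbids this input when its time comes. The design of Section~\ref{ssec:design} enforces progress through the first input alone, and it converges on all of $(-1,1)$. Since it needs only the rows~\eqref{eq:rows}, we begin by determining how many of these are required.

\subsection{A Sharp Sampling Subset Result}
Let $F$ be a random $r\times d$ matrix with $d\ge2$, let $F^{(1)},F^{(2)},\dots$ be iid copies, and let $\eps,\delta\in(0,1)$. Define
\begin{align*}
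  \C^P&=\{z\in\R^d\mid\PP\{Fz\le1\}\ge1-\eps\},\\
  \C^S_N&=\{z\in\R^d\mid F^{(l)}z\le1,\ l\in\N_1^N\}.
\end{align*}
The failure probability $f(N)=\PP\{\C^S_N\not\subseteq\C^P\}$ is nonincreasing in $N$. The event is measurable, since the complement of $\C^P$ is open and thus a countable union of compact sets. Let $N^*$ be the least $N$ for which $f(N)\le\delta$ holds for every distribution of $F$. We abbreviate
\begin{equation*}
  h=\lfloor d/2\rfloor,\quad D=d+\tfrac12,\quad\lambda=-\ln(1-\eps)\ge\eps.
\end{equation*}

\begin{prop}[Sufficient Sample Size]\label{prop:upper}
Let $d\le\nu\le N$ be integers and $b=N-\nu$. For every distribution of $F$,
\begin{equation}
  f(N)\le2\binom{r\nu+h+1}{h}\binom Nd\binom\nu d^{-1}\beta,
  \label{eq:tail}
\end{equation}
where
\begin{equation*}
  \beta=\min\bigl\{(1+\eps)^{-b},\ (1-\eps)^b\sqrt{1+12(b+1)\eps}\bigr\}.
\end{equation*}
In particular, $f(N)\le\delta$ whenever
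\begin{equation}
  N\ge\hat N(d,r,\eps,\delta)=\nu+\frac{W+D\ln(2+2W/D)}{\lambda},
  \label{eq:newN}
\end{equation}
with $\nu=d+\lfloor D/\lambda\rfloor$ and $W=\ln\bigl[\frac{7\sqrt D}{\delta}\binom{r\nu+h+1}{h}\bigr]$.
\end{prop}

\begin{pf}
Fix an integer $j\ge0$ and draw $M=N+j$ samples. Call $J\subseteq\N_1^M$ a \emph{pattern} if some $z$ violates exactly the samples indexed by $J$. Let $n_k$ be the number of patterns with $k$ elements, and put $U=2\binom{r\nu+h+1}{h}$. Lemma~\ref{lem:count} in Appendix~\ref{app:count} gives the deterministic bound
\begin{equation}
  \sum_{k=0}^{M-\nu}n_k\binom{M-k-d}{\nu-d}\le U\binom M\nu.
  \label{eq:count}
\end{equation}
Consider a fixed $J$ with $k\ge j$ elements. With probability $f(M-k)\ge f(N)$, some $z\notin\C^P$ satisfies all samples outside $J$. Conditionally on those samples, such a $z$ violates every sample in $J$ with probability at least $\eps^k$. By Fubini's theorem, $\PE n_k\ge\binom Mk\eps^kf(N)$.

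Take expectations in~\eqref{eq:count}, and use $M-k\le N$ together with the identity
\begin{equation*}
  \frac{\binom Mk\binom{M-k-d}{\nu-d}}{\binom M\nu}=\frac{\binom{M-\nu}{k}\binom\nu d}{\binom{M-k}{d}}.
\end{equation*}
This yields
\begin{equation*}
  f(N)\sum_{k=j}^{b+j}\binom{b+j}{k}\eps^k\le U\binom Nd\binom\nu d^{-1}.
\end{equation*}
For $j=0$ the sum equals $(1+\eps)^b$, which gives the first term of $\beta$.

For general $j$ the sum is at least $(1-\eps)^{-b-1}p_j$, where $p_j=\binom{b+j}{j}\eps^j(1-\eps)^{b+1}$. The $p_j$ form a negative binomial law with variance $\varsigma^2=(b+1)\eps/(1-\eps)^2$. Adding an independent variable uniform on $[0,1]$ produces a density bounded by $\max_jp_j$, with variance $\varsigma^2+\frac1{12}$. A density bounded by $c$ has variance at least $1/(12c^2)$. Hence $\max_jp_j\ge(1+12\varsigma^2)^{-1/2}$, which gives the second term.

For~\eqref{eq:newN}, put $t=\lambda b/D$. Since $\nu-d+1>D/\lambda$, we have $\binom Nd/\binom\nu d\le(1+t)^d$. Also $1+12(b+1)\eps\le12D(1+t)$. Therefore
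\begin{equation*}
  f(N)\le\delta\exp\bigl(W-D(t-\ln(1+t))\bigr).
\end{equation*}
Let $w=W/D$. The increasing function $t-\ln(1+t)$ is at least $w$ at $t=w+\ln(2+2w)$, because $\ln(2+2w)\le1+w$.
\end{pf}

\begin{prop}[Necessary Sample Size]\label{prop:lower}\leavevmode
\begin{enumerate}
\item[(a)] There is a distribution of $F$ with bounded support such that, for all $N\ge1$,
\begin{equation}
  f(N)\ge\frac12\min\Bigl\{1,\Bigl(\frac{rN}{6h}\Bigr)^h(1-\eps)^N\Bigr\}.
  \label{eq:lower}
\end{equation}
\item[(b)] Let $\eps\le\frac12$, $\delta<\frac12$ and $\Lambda=\ln\frac r\eps+\frac1h\ln\frac1\delta$. Then
\begin{equation*}
  h\ln\Lambda-7h\le\lambda N^*-h\Lambda\le D\ln\Lambda+10d.
\end{equation*}
\item[(c)] Fix $r$, $\delta$ and an odd $d\ge3$. As $\eps\to0$,
\begin{align*}
  \eps N^*&\ge h\ln\tfrac1\eps+(d-1)\ln\ln\tfrac1\eps-O(1),\\
  \eps N^*&\le h\ln\tfrac1\eps+d\ln\ln\tfrac1\eps+O(1).
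\end{align*}
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:lower}. In the range of (b), we obtain
\begin{equation*}
  N^*=(1+o(1))\,\frac{\lfloor d/2\rfloor\ln(r/\eps)+\ln(1/\delta)}{-\ln(1-\eps)}
\end{equation*}
as $\Lambda\to\infty$, uniformly in $d$. For $r=1$ and fixed $d,\delta$, the ratio $\hat N/\tilde N$ tends to $h/(5d)\le1/10$ as $\eps\to0$. Table~\ref{tab:N} shows the gain at moderate risk levels.

\begin{table}[htb]
\caption{Sample sizes for $\delta=10^{-6}$. The earlier bound is~\eqref{eq:oldN} in the first two rows and that of~\cite[Remark~2]{Mam22} in the third. The sufficient sizes follow from~\eqref{eq:tail} with $\nu=105$, $1300$ and $275$. The last column follows from~\eqref{eq:lower}.}
\label{tab:N}
\centering
\begin{tabular}{rrr|rrr}
$d$&$r$&$\eps$&earlier&sufficient&too few\\\hline
10&1&0.05&8\,205&1\,320&535\\
25&1&0.01&111\,277&16\,000&6\,700\\
25&14&0.05&114\,530&3\,430&1\,590
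\end{tabular}
\end{table}

\subsection{Stabilizing SMPC Design}\label{ssec:design}
\paragraph*{Design Constants}
Define the norm $|y|=c_0(y^\top Py)^{1/2}$. Choose $c_0$ so large that, for all $y$, every entry of $H_\infty y$ and of $\tilde Hy$ is at most $|y|$. Choose $L\ge1$ with $|A^i_{cl}y|\le L|y|$ for all $i$ and $y$, and set
\begin{equation*}
  \gamma=\frac{1-\rho}{3L^2},\qquad\kappa=\max_{x\in\C}|x|.
\end{equation*}
The gauge of $\C$ and the margin to its boundary are
\begin{equation*}
  \psi(x)=\max_i[H_\infty]_ix,\qquad\Delta(x)=1-\psi(x).
\end{equation*}
The function $\psi$ is sublinear, and $|x|/\kappa\le\psi(x)\le|x|$. In particular, $\kappa\ge1$.

\paragraph*{State Splitting}
For $x$ in the interior of $\C$, let $(s,y)$ be the unique solution of the QP
\begin{equation}
  \min_{s,y}\ s+\frac{|y|^2}{2\gamma\Delta(x)}\quad\text{s.t. }H_\infty(x-y)\le s.
  \label{eq:split}
\end{equation}
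On the boundary of $\C$, put $(s,y)=(1,0)$. We replace~\eqref{eq:oldfirst} by
\begin{equation}
  H_\infty(A^i_{cl}x+B^iv_0)\le s+H_\infty A^i_{cl}y,\quad i\in\N_1^{N_c}.
  \label{eq:newfirst}
\end{equation}
Thus $v_0$ keeps the part $x-y$ robustly in $s\C$, while the part $y$ follows the linear closed loop and contracts in mean square. Along a single trajectory $y$ may grow. The factor $\Delta(x)$ in~\eqref{eq:split} leaves room for this growth.

\paragraph*{SMPC Algorithm}
\emph{Offline:} Draw $N_j\ge\hat N(n+m,r_j,\eps_j,\delta/p)$ samples for constraint $j$. Form $\D$, and compute $\C$, $c_0$ and $\gamma$.

\noindent\emph{Online:} At time $k$, with $x=x_k$,
\begin{enumerate}
\item Compute the splitting $(s,y)$.
\item Find the solution $\mathbf v^*$ of
\begin{equation}
  \min_{\mathbf v}J_T(x,\mathbf v)\quad\text{s.t. }(x,\mathbf v)\in\D\text{ and }\eqref{eq:newfirst}.
  \label{eq:newqp}
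\end{equation}
\item Use the input $u_k=Kx_k+v^*_0$.
\end{enumerate}

\begin{rem}
The programs~\eqref{eq:oldqp} and~\eqref{eq:newqp} have the same cost and the same constraint matrix. The additional online work is one QP in $n+1$ variables. The numbers $N_j$ do not depend on $T$.
\end{rem}

\subsection{Closed-Loop Properties}
Assumptions~\ref{ass:unc}, \ref{ass:ms} and~\ref{ass:inv} are in force up to and including Theorem~\ref{thm:stab}.

\begin{lem}\label{lem:split}
Let $\Delta=\Delta(x)>0$, let $(s,y)$ solve~\eqref{eq:split}, and put $\omega=|y|^2/(2\gamma\Delta)$. Then $s=\psi(x-y)\ge0$, and
\begin{enumerate}
\item[(a)] $s+\omega\le\min\{\psi(x),\,|x|^2/(2\gamma\Delta)\}$,
\item[(b)] $|y|\le\gamma\Delta$,
\item[(c)] $|y|\ge\gamma\Delta/\kappa$ if $s>0$.
\end{enumerate}
\end{lem}

\begin{pf}
For a given $y$, the least feasible $s$ is $\psi(x-y)$. Comparison with $y=0$ and $y=x$ gives (a).

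Replacing $y$ by $(1-t)y$ gives a cost of at most $s+t|y|+(1-t)^2\omega$. Letting $t\downarrow0$, optimality implies $2\omega\le|y|$, which is (b).

Since $|x-y|\le\kappa s$, replacing $y$ by $y+t(x-y)$ gives a cost of at most $(1-t)s+(|y|+t\kappa s)^2/(2\gamma\Delta)$. Letting $t\downarrow0$ yields $s\le\kappa s|y|/(\gamma\Delta)$, which is (c).
\end{pf}

\begin{prop}[Recursive Feasibility]\label{prop:feas}
The program~\eqref{eq:newqp} is feasible at every $x\in\C$. For every feasible $\mathbf v$ and every realization $q$, the successor $x_+=A_{cl}(q)x+B(q)v_0$ satisfies
\begin{equation}
  \Delta(x_+)\ge(1-L\gamma)\Delta(x).
  \label{eq:margin}
\end{equation}
Hence both $\C$ and its interior are robustly invariant.
\end{prop}

\begin{pf}
On the boundary, \eqref{eq:newfirst} equals~\eqref{eq:oldfirst}, and the claims follow from Assumption~\ref{ass:inv}. Let $x$ be an interior point. If $s>0$, take the vector $\bar{\mathbf v}$ that Assumption~\ref{ass:inv} provides for $(x-y)/s\in\C$, and put $\mathbf v=s\bar{\mathbf v}$. If $s=0$, then $y=x$, and we put $\mathbf v=0$. In both cases~\eqref{eq:newfirst} holds, and Lemma~\ref{lem:split} gives
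\begin{equation*}
  \tilde Hx+H\mathbf v\le s+|y|\le\psi(x)+\gamma\Delta(x)\le1.
\end{equation*}
For any feasible $\mathbf v$, convex combinations of~\eqref{eq:newfirst} show that
\begin{equation}
  \psi(x_+-y_+)\le s,\qquad y_+=A_{cl}(q)y.
  \label{eq:succ}
\end{equation}
Therefore $\psi(x_+)\le s+L|y|\le\psi(x)+L\gamma\Delta(x)$. This is~\eqref{eq:margin}, and $L\gamma\le1/3$.
\end{pf}

\begin{prop}[Constraint Satisfaction]\label{prop:sat}
For $x_0\in\C$, the closed loop satisfies~\eqref{eq:hard} robustly. With probability at least $1-\delta$ over the offline samples, it satisfies~\eqref{eq:cc} simultaneously for all $j$, all $k$ and all $x_0\in\C$.
\end{prop}

\begin{pf}
We argue as in~\cite{LDTA}. By Proposition~\ref{prop:feas}, the rows~\eqref{eq:rows} hold at every time. Apply Proposition~\ref{prop:upper} with $F=H_j[A_{cl}(q)\ B(q)]$ and $z=(x,v_0)$, and take a union bound over $j$. With probability at least $1-\delta$, every $z$ that satisfies~\eqref{eq:rows} satisfies all one-step chance constraints. Since $q_k$ is independent of $x_k$ and of the samples, \eqref{eq:cc} follows.
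\end{pf}

In the next statement the offline samples are arbitrary and fixed, and probabilities refer to $(q_k)$. Asymptotic stability with probability one means stability in probability together with almost sure convergence.

\begin{thm}[Exponential Stability]\label{thm:stab}
Let Assumptions~\ref{ass:unc}, \ref{ass:ms} and~\ref{ass:inv} hold, and put
\begin{equation*}
  \sigma=1-\Bigl(\frac{1-\rho}{4L\kappa}\Bigr)^2.
\end{equation*}
For every $x_0$ in the interior of $\C$, the closed loop of~\eqref{eq:newqp} satisfies
\begin{equation}
  \PE|x_k|^2\le\frac{2\kappa^2}{\gamma\Delta(x_0)}\,\sigma^k|x_0|^2,\quad k\ge0.
  \label{eq:exp}
\end{equation}
On the interior of $\C$, the origin is asymptotically stable with probability one and $J_\infty$ is finite. Moreover, $x_k\to0$ almost surely from each boundary point from which the closed loop of~\eqref{eq:oldqp} does so.
\end{thm}

\begin{pf}
With the notation of Lemma~\ref{lem:split}, define on the interior of $\C$
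\begin{equation*}
  V(x)=\frac{s+\omega}{1-s-\omega}.
\end{equation*}

\emph{Bounds on $V$.} We claim that
\begin{equation}
  \frac{|x|^2}{2\kappa^2}\le V(x)\le\frac{|x|^2}{\gamma\Delta}.
  \label{eq:sandwich}
\end{equation}
The left inequality follows from
\begin{equation*}
  |x|^2\le2\kappa^2s^2+4\gamma\Delta\omega\le2\kappa^2(s+\omega).
\end{equation*}
For the right one, Lemma~\ref{lem:split}(a) gives $1-s-\omega\ge\Delta$. If $\Delta\ge\frac12$, it also gives $s+\omega\le|x|^2/\gamma$. Otherwise $s+\omega\le\psi(x)\le2\psi(x)^2\le|x|^2/\gamma$.

\emph{Expected decrease.} Let $x\ne0$ and $\mu=1-s\ge\Delta$. By~\eqref{eq:succ}, the pair $(s,y_+)$ is feasible for~\eqref{eq:split} at $x_+$. By~\eqref{eq:margin}, its cost is at most $s+\omega_+$, where
\begin{equation*}
  \omega_+=\frac{|y_+|^2}{2\gamma\Delta(1-L\gamma)}\le\frac{L^2\gamma\mu}{2(1-L\gamma)}.
\end{equation*}
The inequality uses $|y_+|\le L\gamma\Delta$. By the choice of $\gamma$,
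\begin{align*}
  (1-L\gamma)(\mu-\omega_+)&\ge\mu\bigl(1-L\gamma-\tfrac12L^2\gamma\bigr)\\
  &\ge\mu(1+\rho)/2.
\end{align*}
Consequently, for every realization of $q$,
\begin{align*}
  1+V(x_+)&\le\frac1{\mu-\omega_+}=\frac1\mu+\frac{\omega_+}{\mu(\mu-\omega_+)}\\
  &\le\frac1\mu+\frac2{1+\rho}\cdot\frac{|y_+|^2}{2\gamma\Delta\mu^2}.
\end{align*}
Assumption~\ref{ass:ms} gives $\PE|y_+|^2\le\rho|y|^2$. Hence
\begin{equation*}
  1+\PE V(x_+)\le\frac1\mu+\frac{2\rho}{1+\rho}\cdot\frac{\omega}{\mu(\mu-\omega)}.
\end{equation*}
On the other hand, $1+V(x)=\frac1\mu+\frac{\omega}{\mu(\mu-\omega)}$. Subtracting, and using $V(x)=(s+\omega)/(\mu-\omega)$, we obtain
\begin{equation}
  V(x)-\PE V(x_+)\ge\frac{1-\rho}2\cdot\frac{\omega}{\mu(s+\omega)}\,V(x).
  \label{eq:drift}
\end{equation}

\emph{Uniform rate.} If $s=0$, the second fraction in~\eqref{eq:drift} equals one. If $s>0$, Lemma~\ref{lem:split}(c) gives $\omega\ge\gamma\Delta/(2\kappa^2)$. Furthermore $s+\omega<1$, and $\psi(x)\le s+|y|$ implies $\mu\le\Delta+|y|\le\frac43\Delta$. In both cases the fraction is at least $3\gamma/(8\kappa^2)$. Thus
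\begin{equation*}
  \PE V(x_+)\le\sigma V(x).
\end{equation*}
This also holds at $x=0$, where~\eqref{eq:succ} forces $x_+=0$.

\emph{Consequences.} Iterating and using~\eqref{eq:sandwich} proves~\eqref{eq:exp}. Then $\sum_k\PE|x_k|^2<\infty$, so $x_k\to0$ almost surely. The maximal inequality for the nonnegative supermartingale $V(x_k)$ gives, for $\eta>0$,
\begin{equation*}
  \PP\Bigl\{\sup_k|x_k|\ge\eta\Bigr\}\le\frac{2\kappa^2|x_0|^2}{\gamma\Delta(x_0)\eta^2},
\end{equation*}
which is stability in probability.

In the proof of Proposition~\ref{prop:feas}, $\bar{\mathbf v}$ can be taken as a convex combination of fixed vectors, one for each vertex of $\C$. As $s\le|x|$, the optimal value of~\eqref{eq:newqp} is then at most a constant times $|x|^2$. This value dominates the current stage cost, so $J_\infty<\infty$.

Finally, \eqref{eq:oldqp} and~\eqref{eq:newqp} coincide on the boundary of $\C$. Driven by the same $(q_k)$, the two closed loops agree until they first enter the interior. If the former converges to the origin almost surely, this entrance time is almost surely finite. The strong Markov property completes the proof.
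\end{pf}

The new controller therefore converges almost surely wherever the one of~\cite{LDTA} does, and also at all other interior points. Example~\ref{ex:fail} shows that the remaining boundary points cannot be included in general. We close by showing that Assumption~\ref{ass:ms} cannot be weakened.

\begin{prop}[Necessity]\label{prop:nec}
Let Assumption~\ref{ass:unc} hold. Suppose that, from each of $n$ linearly independent initial states, some causal controller keeps $x_k$ in a fixed bounded set almost surely and achieves $x_k\to0$ in probability. Then Assumption~\ref{ass:ms} holds.
\end{prop}

\begin{pf}
We use a Riccati iteration, as in the classical theory of systems with random parameters~\cite{DeK82}. For $\Pi\succeq0$ define $\mathcal R(\Pi)\succeq0$ by
\begin{equation*}
  x^\top\mathcal R(\Pi)x=\min_u\PE\{(Ax+Bu)^\top\Pi(Ax+Bu)\},
\end{equation*}
where $A=A(q_k)$ and $B=B(q_k)$. The minimum is attained by a linear gain.

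By dynamic programming, every causal controller has $\PE\|x_k\|^2\ge x_0^\top\mathcal R^k(I)x_0$. For the given initial states, the left side tends to zero by bounded convergence. Hence $\mathcal R^k(I)\to0$.

Choose $k$ with $\mathcal R^k(I)\preceq I/2$, and repeat the corresponding $k$ gains periodically. This controller achieves $\sum_i\PE\|x_i\|^2\le c\|x_0\|^2$ for some $c\ge1$ and all $x_0$. The optimal finite-horizon cost matrices $\Pi_0=0$, $\Pi_{i+1}=I+\mathcal R(\Pi_i)$ are thus bounded by $cI$. They are nondecreasing, so they converge. For large $i$,
\begin{equation*}
  \mathcal R(\Pi_i)=\Pi_{i+1}-I\preceq\Pi_i-\tfrac12I\preceq\bigl(1-\tfrac1{2c}\bigr)\Pi_i.
\end{equation*}
Take $P=\Pi_i\succeq I$, and let $K$ be the minimizing gain.
\end{pf}

\section{Conclusions and Future Work}\label{sec:concl}
For bounded iid parametric uncertainty and an invariant polytope with the origin in its interior, a state-dependent first-step constraint makes offline-sampling SMPC exponentially stable in mean square on that interior. The only further condition is mean-square stabilizability, which is necessary. It suffices to sample one-step constraints, and the number of samples we give is asymptotically the smallest for which the subset property holds for all distributions.

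Several questions remain. The new constraint restricts the first input, and we prove that the closed-loop cost is finite, not that it is lower than that of~\cite{LDTA} when both schemes are stable. The rate $\sigma$ is a worst-case estimate. The exact coefficient of $\ln\ln(1/\eps)$ in the sample size is not determined, and the gap is wider for even $d$. Additive and correlated disturbances are not covered.

\appendix
\section{Counting Patterns}\label{app:count}
We use the Upper Bound Theorem~\cite{McM70} in its dual form: a $d$-dimensional polytope with at most $\phi$ facets has at most
\begin{equation*}
  \binom{\phi-\lceil d/2\rceil}{h}+\binom{\phi-h-1}{\lceil d/2\rceil-1}
\end{equation*}
vertices. For $\phi=r\nu+d+1$, this is at most $U=2\binom{r\nu+h+1}{h}$.

\begin{lem}\label{lem:count}
Let each of $\KK_1,\dots,\KK_M\subseteq\R^d$ be defined by $r$ nonstrict linear inequalities, and let $d\le\nu\le M$. Let $n_k$ count the $k$-element sets of the form $\{i\mid z\notin\KK_i\}$ with $z\in\R^d$. Then~\eqref{eq:count} holds.
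\end{lem}

\begin{pf}
\emph{General position.} Choose a witness $z$ for each pattern, and a simplex $\mathbb S$ with all witnesses in its interior. Increase all right-hand sides slightly, so that every witness keeps its pattern and lies on no bounding hyperplane. Small perturbations now destroy no pattern. We may therefore assume that, among the $rM+d+1$ hyperplanes of the $\KK_i$ and of $\mathbb S$, any $d$ have independent normals and no $d+1$ meet. Fix a linear functional $\varphi$ outside the span of any $d-1$ normals.

\emph{A vertex for each pattern.} For a pattern $J$, let $z_J$ minimize $\varphi$ over the nonempty compact set
\begin{equation*}
  \mathbb A_J=\Bigl(\mathbb S\cap\bigcap_{i\notin J}\KK_i\Bigr)\setminus\bigcup_{i\in J}\operatorname{int}\KK_i.
\end{equation*}
Put $I=\{i\mid z_J\in\partial\KK_i\}$ and $O=\{i\mid z_J\notin\KK_i\}$, so that $O\subseteq J\subseteq O\cup I$. Call a hyperplane \emph{active} if it contains $z_J$ and belongs to $\mathbb S$ or to some $\KK_i$ with $i\in I$.

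Near $z_J$, the intersection of the active hyperplanes lies in $\mathbb A_J$. If there were fewer than $d$ of them, $\varphi$ would be nonconstant on this intersection, contradicting minimality. So there are exactly $d$, and $I$ has at most $d$ elements.

The slacks of the active inequalities are affine coordinates centered at $z_J$, and in these coordinates every coefficient of $\varphi$ is nonzero. Consider a slack belonging to $i\in I$, and hold the others at zero. If $i\notin J$, a small increase stays in $\mathbb A_J$, so its coefficient is positive. If $i\in J$, a small decrease stays in $\mathbb A_J$, so its coefficient is negative. Thus $z_J$ determines $J$.

\emph{Double counting.} Let $J$ have $k\le M-\nu$ elements. The point $z_J$ is a vertex of the $d$-dimensional polytope $\mathbb S\cap\bigcap_{i\in S}\KK_i$ for each $\nu$-element set $S$ that contains $I$ and avoids $O$. Since $\#I\le d$ and $\#O\le k$, the number of such sets is
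\begin{equation*}
  \binom{M-\#O-\#I}{\nu-\#I}\ge\binom{M-k-d}{\nu-d}.
\end{equation*}
Each of the $\binom M\nu$ sets $S$ accounts for at most $U$ vertices.
\end{pf}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\paragraph*{Part (a)}
Let the rows of $F$ be $(t_i,t_i^2,\dots,t_i^d)$, with $t_1,\dots,t_r$ iid and uniform on $(0,1)$. Take at most $h$ disjoint intervals with distinct endpoints $\xi\in(0,1)$ and total length $g$. The polynomial $\prod_\xi(1-t/\xi)$ has the form $1-\sum_{i\le d}z_it^i$, and it is negative exactly on these intervals. The corresponding $z$ has violation probability $1-(1-g)^r$.

The $M=rN$ sampled parameters divide $(0,1)$ into $M+1$ gaps. Let $g^*$ be the total length of the $h$ longest ones. The inclusion fails if $1-g^*<\theta:=(1-\eps)^{1/r}$. For $M<h$ failure is certain, so assume $M\ge h$.

The gaps are distributed as normalized iid exponential variables. By R\'enyi's representation~\cite{Ren53}, the decreasing order statistics of $M+1$ such variables are jointly distributed as $(\sum_{i\ge j}E_i/i)_j$, with $E_1,\dots,E_{M+1}$ iid exponential. Hence $1-g^*$ has the law of $Y(1-Z)$, where
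\begin{equation*}
  Y=\frac{\sum_{i>h}E_i}{\sum_iE_i},\qquad Z=\frac{\sum_{i>h}(h/i)E_i}{\sum_{i>h}E_i}
\end{equation*}
are independent. Since $Y\le1-E_1/\sum_iE_i$, we have $\PP\{Y<w\}\ge\min\{1,w^M\}$ for $w>0$.

With $k=M+1-h$, the moments of the uniform Dirichlet distribution give
\begin{align*}
  \PE Z&=\frac hk\sum_{i=h+1}^{M+1}\frac1i\ge\frac hk\ln\frac M{2h},\\
  \operatorname{Var}Z&\le\frac1{k^2}\sum_{i>h}\frac{h^2}{i^2}\le\frac{h^2}{k^2}.
\end{align*}
By Cantelli's inequality, $Z\ge\PE Z-h/k$ with probability at least $\frac12$. On this event $MZ\ge kZ\ge h\ln\frac M{6h}$. Since $Y<\theta\eu^Z$ implies $Y(1-Z)<\theta$, and $\theta^M=(1-\eps)^N$, we obtain~\eqref{eq:lower}.

\paragraph*{Part (b)}
For the $\nu$ in~\eqref{eq:newN}, we have $r\nu+h+1\le8.5hr/\eps$. Thus $\binom{r\nu+h+1}{h}\le(24r/\eps)^h$ and $W\le h\Lambda+3D$. As $\Lambda\ge\ln2$, it follows that $2+2W/D\le13\Lambda$. Inserting these estimates and $\lambda\le\ln2$ into $N^*\le\hat N+1$ gives the upper bound.

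For the lower bound, apply (a) at $N=\max\{N^*,\lceil h/\lambda\rceil\}$, and put $t=\lambda N/h\ge1$. Since $f(N)\le\delta<\frac12$,
\begin{equation*}
  \Bigl(\frac{rt}{6\lambda}\Bigr)^h\eu^{-ht}\le2\delta.
\end{equation*}
With $\lambda\le1.4\eps$, this gives $t\ge\Lambda+\ln t-3$. Hence $t\ge\max\{1,\Lambda-3\}\ge\Lambda/4$, and so $t\ge\Lambda+\ln\Lambda-5$. Finally, $\lambda N^*/h\ge t-2$.

\paragraph*{Part (c)}
Take $\nu=\lceil d/\eps\rceil$ and the first term of $\beta$ in~\eqref{eq:tail}. Then
\begin{equation*}
  f(N)=O\bigl(\eps^{-h}(\eps N)^d\eu^{-\eps N+\eps^2N/2}\bigr),
\end{equation*}
which proves the upper bound.

For the lower bound we may take $r=1$, because rows can be repeated. Let $d=2h+1$, let $t$ be uniform on $(0,1)$, and let
\begin{equation*}
  F=(t,\dots,t^{2h},\ t^{2h+2}-\tau t^{2h+1}),
\end{equation*}
with $\tau$ fixed below. If $2h+2$ distinct points $\xi\in(0,1)$ sum to $\tau$, then $\prod_\xi(1-t/\xi)=1-Fz$ for some $z$. It is therefore enough to find $h+1$ separated intervals that contain no sample, have total length above $\eps$, and have endpoints summing to $\tau$.

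Let $M$ be a large multiple of $h+1$. Replace the samples by a Poisson process of intensity $M$ on $(0,1)$. Divide $(0,1)$ into $M$ equal cells, grouped into $h+1$ consecutive blocks of $b=M/(h+1)$ cells. The cells are empty independently, each with probability $1/\eu$.

A \emph{run} in a block is a pair of even integers $(u,\ell)$ with $2\le u\le b/2$ and $2\le\ell\le\ln M$. It \emph{occurs} if the cells $u,\dots,u+\ell-1$ of that block are empty and the cells $u-1$ and $u+\ell$ are not. This has probability $(1-1/\eu)^2\eu^{-\ell}$. By parity, the cell following one run never precedes another. Hence two distinct runs are either incompatible or independent.

Fix $c>0$. Let $S$ and $k$ be the least even integers with $S\ge M/4$ and $k\ge h\ln(M\ln M)-c$. Consider the tuples of one run per block with $\sum u=S$ and $\sum\ell=k$. Their intervals have total length $k/M$ and a common sum of endpoints, which we take as $\tau$. Let $X$ count the tuples whose runs all occur.

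The prescribed averages of $u$ and $\ell$ are $(1+o(1))b/4$ and $(\frac h{h+1}+o(1))\ln M$. Both stay a fixed fraction away from the ends of their ranges. For large $M$ there are thus at least $c_1(M\ln M)^h$ tuples, and $\PE X\ge c_2\eu^c$. Here $c_1,c_2>0$ depend only on $h$.

Tuples with no common run have nonpositive covariance. For $1\le i\le h$, a given tuple shares exactly $i$ runs with at most $\binom{h+1}{i}(M\ln M)^{h-i}$ others. Given that it occurs, each of these occurs with probability at most $\eu^{-k}M^i$. The sum of these conditional probabilities is $O(\eu^c/\ln M)$. Hence $\operatorname{Var}X\le2\PE X$ for large $M$, and Chebyshev's inequality gives $\PP\{X=0\}\le2/(c_2\eu^c)$. Choose $c$ so that this is less than $(1-\delta)/2$.

With probability tending to one, the process has at least $N=\lfloor M-M^{2/3}\rfloor$ points. Generating it from an iid sequence, we conclude that $f(N)>\delta$ whenever $M$ is large and $k>\eps M$. Take for $M$ the largest multiple of $h+1$ with
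\begin{equation*}
  \eps M\le h\ln\tfrac1\eps+2h\ln\ln\tfrac1\eps-c-1.
\end{equation*}
Then $\ln(M\ln M)\ge\ln\frac1\eps+2\ln\ln\frac1\eps-o(1)$, so $k>\eps M$ for small $\eps$. Since $\eps(M-N)\to0$ and $2h=d-1$, the claim follows.

\end{document}
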